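\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ent}{\omega_{\mathrm{ent}}}

\title{On the Cost of Smoothing Relatively Weakly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the nonsmooth objectives handled by mirror descent can be approximated uniformly by functions that are smooth relative to the same reference function. In Euclidean geometry, accuracy $\eps$ costs a smoothness constant $O(1/\eps)$ in every dimension. We prove the same bound for the entropy and for the squared $\ell_p$ norms, $1<p\le2$, with no convexity assumption on the objective. We then show that these setups are exceptional. For a generic reference function, relative smoothing is at least as expensive as ordinary smoothing on a hyperplane. In $\ell_p^n$, $1\le p\le 2$, the generic cost for convex objectives is $n^{2/p-1}/(4\eps)$ up to a factor $1+O(1/n)$. An arbitrarily small perturbation of the entropy already makes the cost linear in $n$ at a fixed accuracy. Under relative continuity, smoothing is always possible on the line, but in the plane a convex objective can be at infinite uniform distance from every relatively smooth function.
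\end{abstract}

\section{Introduction}

We study the objectives of nonsmooth, possibly nonconvex problems
\begin{equation}
\min_{x\in X} f(x),
\end{equation}
where $X$ is a closed convex subset of $(\RR^n,\|\cdot\|)$. The geometry is given by a \emph{reference function} $\omega$, which is continuously differentiable and $1$-strongly convex on $X$. Its Bregman divergence is $D_\omega(x,y)=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle$.

Following \citet{zh}, call $f$ \emph{$(\rho,\omega)$-relatively weakly convex} (RWC) if $f+\rho\omega$ is convex. They showed that Stochastic Mirror Descent (SMD) has a dimension-free stationarity rate on RWC functions that are Lipschitz or relatively continuous, whatever $\omega$ is. Among their examples of RWC functions are the \emph{relatively smooth} functions, that is, those $h$ for which
\begin{equation}\label{eq:rs}
K\omega+h\quad\text{and}\quad K\omega-h\quad\text{are both convex}.
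\end{equation}

In the Euclidean setup the two classes are closely linked. The Moreau envelope turns an $L$-Lipschitz weakly convex function into a smooth one, with error $\eps$ and $K=O(L^2/\eps)$ for small $\eps$. This surrogate underlies the analysis of the stochastic subgradient method by \citet{dd}. Both classes and the envelope have Bregman versions, so it is natural to ask whether the link survives:
\begin{quote}
\emph{Is every Lipschitz, or relatively continuous, RWC function within $\eps$ of some $h$ that satisfies \eqref{eq:rs} with $K=O(L^2/\eps)$?}
\end{quote}
We place no restriction on how $h$ is obtained, so a negative answer rules out every envelope and every other smoothing procedure.

\subsection{Related Works}

Relative smoothness was developed by \citet{bbt} and \citet{lfn}, and in the two-sided form \eqref{eq:rs} by \citet{bstv}. \citet{fh} analyze nonconvex SMD under it. The nonsmooth theory has proceeded separately, through the relative continuity of \citet{lu} and the work of \citet{zh}, \citet{ddm} and \citet{jbz}.

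Smoothing with respect to a norm is classical \citep{nesterov,bt,gn}. In Hilbert space, \citet{ll} smooth functions with no convexity at all. Their construction is closely related to the lemma of \citet{ilmanen}, which inserts a smooth function between a semiconvex and a semiconcave one; see \citet{bernard}. In $\ell_p^n$ with $p<2$, smoothing in the norm costs a power of $n$, as we recall in Proposition~\ref{prop:norm}. One might hope that relative smoothness removes this cost.

The closest earlier results concern the right Bregman envelope $\inf_y\{f(y)+KD_\omega(\cdot,y)\}$. It is convex when $f$ is convex and $D_\omega$ is jointly convex \citep{bcn}, and it then satisfies \eqref{eq:rs}. \citet{ao} use it to build entropy-smooth convex functions on the simplex. Characterizations of relative smoothness through generalized conjugacy and proximal operators appear in \citet{ltp} and \citet{wt}. We know of no earlier lower bound for relative smoothing, and of no dimension-free upper bound for nonconvex objectives under the entropy or for the squared $\ell_p$ norm with $p<2$. Table~\ref{tab} summarizes the comparison.

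\begin{table}[ht]
\centering\footnotesize
\caption{The product $K\eps$ needed for smoothing, with $L=1$}\label{tab}
\begin{tabular}{llll}
\toprule
Reference function & Objective & $K\eps$ & Source\\
\midrule
Euclidean & Lipschitz & $\le 1/2$ & \citet{ll}\\
Entropy & convex, $\ell_1$-Lipschitz & $O(1)$ & right envelope\\
\midrule
Entropy & $\ell_1$-Lipschitz & $\le1$ & Theorem~\ref{thm:pos}\\
Squared $\ell_p$ norm & $\ell_p$-Lipschitz & $\le15$ & Theorem~\ref{thm:pos}\\
Perturbed entropy & convex, $\ell_1$-Lipschitz & $\Theta(n)$ & Theorem~\ref{thm:ex}\\
Generic in $\ell_p^n$ & convex, $\ell_p$-Lipschitz & $\sim n^{2/p-1}/4$ & Corollary~\ref{cor:lp}\\
Arbitrary, $n=1$ & RWC, relatively continuous & $\le1/2$ & Theorem~\ref{thm:rc}\\
Worst case, $n=2$ & convex, relatively continuous & $\infty$ & Theorem~\ref{thm:rc}\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools are borrowed. The upper bounds use the square-root parametrization of the simplex \citep[see, e.g.,][]{lmy} and the classical Mazur map. The lower bounds use corrugations in the style of \citet{nash}. They were suggested by the theorem of \citet{johansen} and \citet{bronshtein} that extremal convex functions are dense in dimension two and higher. That theorem does not apply here, because a strongly convex function is never extremal.

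\subsection{Contribution}

First, we answer the question positively for the two standard non-Euclidean setups. The constants are absolute, and the objective may be any Lipschitz function.

Our main result is that the answer is negative in general. We prove a transfer principle: every obstruction to ordinary smoothing on a hyperplane is an obstruction to relative smoothing for some reference function, with the same $K$ and $\eps$. It follows that a generic reference function gives essentially no advantage over the norm. The curvature that strong convexity forces on $\omega$ can be concentrated on thin layers, where $h$ cannot use it freely. We also give two concrete examples at fixed accuracy, one of them in closed form.

Finally, under relative continuity the answer is positive on the line. In the plane it can fail for every finite $K$ and $\eps$ at once, so Ilmanen's lemma has no general Bregman analogue.

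\subsection{Paper Organization}

Section~\ref{sec:pre} defines the smoothing constants and recalls the normed case. Section~\ref{sec:main} states and proves the results for Lipschitz objectives. Section~\ref{sec:rc} treats relative continuity.

\section{Relative Smoothness and Smoothing Constants}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, $\partial_v$ for the derivative along $v$, and $t_\pm=\max\{\pm t,0\}$.

\subsection{Relatively Smooth Functions}

\begin{defn}[Smoothness]
A continuous function $h$ on a convex set is \emph{$(K,\omega)$-smooth} if \eqref{eq:rs} holds on that set. It is \emph{$K$-smooth in the norm} if
$|h(x+v)+h(x-v)-2h(x)|\le K\|v\|^2$ whenever $x\pm v$ lie in the set.
\end{defn}

Every reference function satisfies $\omega(x+v)+\omega(x-v)-2\omega(x)\ge\|v\|^2$. Hence a function that is $K$-smooth in the norm is $(K,\omega)$-smooth for every $\omega$.

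\begin{defn}[Smoothing constants]
Let $\sigma(\omega)$ be the infimum of all $S$ with the following property: for every $\eps>0$ and every $1$-Lipschitz $f:X\to\RR$, some $(S/\eps,\omega)$-smooth $h$ satisfies $\sup_X|f-h|\le\eps$. Define $\sigma_c(\omega)$ in the same way, but only for convex $f$. For a normed space $E$, define $\sigma(E)$ and $\sigma_c(E)$ by taking $X=E$ and smoothness in the norm.
\end{defn}

The Lipschitz RWC functions lie between the two classes. Upper bounds on $\sigma$ and lower bounds on $\sigma_c$ therefore both apply to them. We never require $h$ to be convex.

The formula $\inf_{y\in X}\{f(y)+\|x-y\|\}$ extends a $1$-Lipschitz function to $E=(\RR^n,\|\cdot\|)$ and preserves convexity. Thus every reference function satisfies
\begin{equation}\label{eq:trivial}
\sigma(\omega)\le\sigma(E),\qquad \sigma_c(\omega)\le\sigma_c(E).
\end{equation}

\subsection{Smoothing in a Norm}

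\begin{lm}[\citealp{ll,aa}]\label{lem:ll}
Let $F:\RR^m\to\RR$ be $\Lambda$-Lipschitz for $|\cdot|$, and let $\eps>0$. There is a function $G$ with $|F-G|\le\eps$ whose gradient is Lipschitz with constant $\kappa=\Lambda^2/(2\eps)$. It is invariant under every orthogonal map that leaves $F$ invariant.
\end{lm}

Explicitly, $G(s)=\eps+\sup_a\inf_b\{F(b)+\frac\kappa4|a-b|^2-\frac\kappa2|s-a|^2\}$. The cited result is the bound on the gradient. The choices $b=s$ and $a=s$ give the two error bounds, and the invariance is visible in the formula.

The next statement is standard. We include the proof to fix the constants.

\begin{prop}\label{prop:norm}
For $1\le p\le2$, we have $\sigma_c(\ell_p^m)=\frac14m^{2/p-1}$ and $\sigma(\ell_p^m)\le\frac12m^{2/p-1}$.
\end{prop}

\begin{proof}
A $1$-Lipschitz function on $\ell_p^m$ is $\Lambda$-Lipschitz for $|\cdot|$ with $\Lambda^2=m^{2/p-1}$, and $|v|\le\|v\|_p$. Lemma~\ref{lem:ll} gives the bound on $\sigma$. If $f$ is convex, its Euclidean Moreau envelope with parameter $1/K$ is $K$-smooth and lies between $f-\Lambda^2/(2K)$ and $f$. Adding a constant gives $\sigma_c\le\Lambda^2/4$.

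Conversely, let $h$ be $K$-smooth in the norm and within $\eps$ of $\|\cdot\|_p$. Move from $0$ to a uniformly random vertex of $[-r,r]^m$, one coordinate at a time. Each move raises $\EE h$ by at most $Kr^2/2$, so $rm^{1/p}-2\eps\le mKr^2/2$. Taking $r=4\eps m^{-1/p}$ gives $K\eps\ge\Lambda^2/4$.
\end{proof}

\section{Smoothing of Lipschitz Objectives}\label{sec:main}

\subsection{Problem Setting}

The \emph{entropy setup} consists of the norm $\|\cdot\|_1$, the simplex $X=\{x\ge0:\sum_ix_i\le1\}$, and $\ent(x)=\sum_ix_i\ln x_i$. As usual, in this setup we require differentiability only in the interior. The \emph{$\ell_p$ setup}, for $1<p\le2$, consists of $\|\cdot\|_p$, $X=\RR^n$, and $\omega_p(x)=\|x\|_p^2/(2(p-1))$.

Throughout this section $n\ge2$. For the general results, fix a hyperplane $H$ through the origin, with the induced norm, and a vector $e\notin H$. We write $(y,z)$ for $y+ze$, and choose linear coordinates in which $H=\RR^{n-1}$ and $e$ is the last basis vector.

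\subsection{Smoothing Results}

\begin{thm}[Standard setups]\label{thm:pos}
In every dimension, $\sigma(\ent)\le1$, and $\sigma(\omega_p)\le15$ for all $1<p\le2$.
\end{thm}

In these setups relative smoothness removes the whole factor $n^{2/p-1}$ of Proposition~\ref{prop:norm}. This does not follow from strong convexity, even together with a bound on the range of $\omega$. For even $n$, consider the convex function
\[
f_*(x)=\sum_{j=1}^{n/2}|x_{2j-1}-x_{2j}|,
\]
which is $1$-Lipschitz for $\|\cdot\|_1$.

\begin{thm}[Failure at fixed accuracy]\label{thm:ex}
Let $n\ge4$ be even, and let the norm be $\|\cdot\|_1$.
\begin{enumerate}
\item[(a)] On $X=[-1/n,1/n]^n$, the function
\[
\omega(x)=-\frac12\Big(\sum_{i=1}^n\sqrt{n^{-2}+n^{-4}-x_i^2}\Big)^2
\]
is a reference function with $\max\omega-\min\omega=1/2$, the smallest possible value on $X$. Every $(K,\omega)$-smooth function within $1/4$ of $f_*$ has $K\ge n/8$.
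\item[(b)] There are $C^\infty$ functions $\phi$ of arbitrarily small $C^1$ norm, compactly supported inside the simplex, such that $\omega=\ent+\phi$ is $1$-strongly convex and every $(K,\omega)$-smooth function within $1/64$ of $f_*$ has $K\ge8n/9$.
\end{enumerate}
\end{thm}

Without the perturbation, $K=64$ suffices in part (b), by Theorem~\ref{thm:pos}. The next result shows that the failure is not particular to $f_*$ or to $\ell_1$.

\begin{thm}[Transfer principle]\label{thm:transfer}
Let the norm be arbitrary, let $Y\subseteq H$ be open and convex, let $f:Y\to\RR$ be continuous, and let $K,\eps,\tau>0$. Suppose that no function on $Y$ that is $K$-smooth in the norm is within $\eps$ of $f$. Then there are a compact convex set $Y'\subset Y$ and a $1$-strongly convex $\omega\in C^\infty(\RR^n)$, quadratic outside a compact set, such that no $(K,\omega)$-smooth $h$ on $Y'\times[-\tau,\tau]$ satisfies $|h(y,z)-f(y)|\le\eps$ throughout that set.
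\end{thm}

For a compact convex set $X$ with nonempty interior, let $\mathcal W$ be the set of all reference functions on $X$. It is complete in the $C^1$ metric. A property is \emph{generic} if it holds on a countable intersection of open dense subsets of $\mathcal W$.

\begin{thm}[Generic reference functions]\label{thm:generic}
For every normed space $E=(\RR^n,\|\cdot\|)$, every hyperplane $H$ and every such $X$, a generic $\omega\in\mathcal W$ satisfies
\[
\sigma(H)\le\sigma(\omega)\le\sigma(E),\qquad\sigma_c(H)\le\sigma_c(\omega)\le\sigma_c(E).
\]
\end{thm}

Taking a coordinate hyperplane and applying Proposition~\ref{prop:norm} gives the following.

\begin{cor}\label{cor:lp}
In $\ell_p^n$ with $1\le p\le2$, a generic reference function satisfies
\[
\tfrac14(n-1)^{2/p-1}\le\sigma_c(\omega)\le\tfrac14n^{2/p-1},\qquad \sigma_c(\omega)\le\sigma(\omega)\le\tfrac12n^{2/p-1}.
\]
\end{cor}

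So for generic $\omega$, the Euclidean Moreau envelope, shifted by a constant, is worst-case optimal for convex objectives up to a factor $1+O(1/n)$, although it ignores $\omega$.

\subsection{Analysis of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Suppose that $F$ in Lemma~\ref{lem:ll} is even in each coordinate. Then so is $G$. Hence $\partial_iG$ vanishes on $\{s_i=0\}$, and $|\partial_iG(s)|\le\kappa|s_i|$. Along any $C^2$ curve $s(t)$, the derivative $(G\circ s)'$ is locally Lipschitz and
\begin{equation}\label{eq:chain}
|(G\circ s)''|\le\kappa\sum_i\big(s_i'^2+|s_is_i''|\big)\quad\text{a.e.}
\end{equation}

\emph{Entropy.} Let $\Pi$ be the projection onto the Euclidean unit ball, and put $F(s)=f((\Pi s)^2)$, with the square taken coordinatewise. On the ball, $\|s^2-\tilde s^2\|_1\le2|s-\tilde s|$. So $\Lambda=2$ and $\kappa=2/\eps$. The function $h(x)=G(\sqrt x)$ is within $\eps$ of $f$. Along a line $x+tv$ in the interior of $X$, we have $s_i'^2=|s_is_i''|=v_i^2/(4x_i)$, and \eqref{eq:chain} gives
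\[
|h''|\le\frac1\eps\sum_i\frac{v_i^2}{x_i}=\frac1\eps\,\ent''.
\]
Thus $\ent/\eps\pm h$ are convex in the interior, and on $X$ by continuity.

\emph{Squared $\ell_p$ norm.} Put $\nu=2/p$. For $x\in\RR^n$ and $s=(a,b)\in\RR^{2n}$, define
\[
\Psi(x)=\|x\|_p^{1-p/2}\big(x_+^{p/2},x_-^{p/2}\big),\qquad N(s)=|s|^{1-\nu}\big(|a_i|^\nu-|b_i|^\nu\big)_{i\le n},
\]
with $\Psi(0)=0$ and $N(0)=0$. Then $N(\Psi(x))=x$.

The map $s\mapsto|s|^{1-\nu}(|s_i|^\nu)_{i\le2n}$ is $1$-homogeneous. At a unit vector $s$, its derivative along $\alpha s+v$ with $v\perp s$ has $\ell_p$ norm at most $|\alpha|+\nu|v|$, by H\"older's inequality. It is therefore $\sqrt5$-Lipschitz from $\ell_2$ to $\ell_p$. Subtracting its two halves costs at most a factor $\sqrt2$. So $F=f\circ N$ has $\Lambda^2\le10$, and we may take $\kappa=5/\eps$. The function $h=G\circ\Psi$ is within $\eps$ of $f$.

Consider a line $x+tv$ that misses the origin and has all $v_i\ne0$. At a point where no coordinate vanishes, put
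\[
\pi_i=\frac{|x_i|^p}{\|x\|_p^p},\qquad r_i=\frac{v_i}{x_i},\qquad\bar r=\sum_i\pi_ir_i,\qquad V=\sum_i\pi_ir_i^2\ge\bar r^2.
\]
The function $l=\ln\|x\|_p$ has $l'=\bar r$ and $l''=(p-1)V-p\bar r^2$. Hence $|l''|\le V$ and
\[
\omega_p''=\|x\|_p^2\Big(V+\frac{2-p}{p-1}\bar r^2\Big)\ge\|x\|_p^2V.
\]
The nonzero coordinates of $\Psi$ are $s_i=e^{m_i}$ with $m_i=(1-\frac p2)l+\frac p2\ln|x_i|$, and $s_i^2=\|x\|_p^2\pi_i$. By convexity, $\sum_i\pi_im_i'^2\le V$ and $\sum_i\pi_i|m_i''|\le V$. Now \eqref{eq:chain} yields
\[
|h''|\le\kappa\|x\|_p^2\sum_i\pi_i\big(2m_i'^2+|m_i''|\big)\le3\kappa\,\omega_p''.
\]

When a coordinate $x_i$ crosses zero, its contribution to $h'$ is at most $\kappa|s_is_i'|=O(|x_i|^{p-1})$, and the other contributions are continuous. So $h'$ is continuous along the line, and $3\kappa\omega_p\pm h$ are convex on it. Such lines are dense, which finishes the proof.
\end{proof}

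\subsection{Analysis of the Lower Bounds}

Call a two-dimensional face of a cube \emph{paired} if its free coordinates are $2j-1$ and $2j$ for some $j$. The \emph{twist} of $h$ on a face is the absolute difference between the averages of $h$ over the endpoints of the two diagonals.

\begin{lm}\label{lem:cube}
Suppose that $h$ is within $\eps$ of $f_*$ on $[a,a+s]^n$ and has twist at most $d$ on every paired face. Then $\frac n2(s-d)\le2\eps$.
\end{lm}

\begin{proof}
Let $V_j$ be a random vertex whose coordinate pairs are independent. Each of the first $j$ pairs is uniform on the two choices with unequal entries. Each remaining pair is uniform on the two choices with equal entries. Conditioning on all pairs except the $j$th gives $|\EE h(V_j)-\EE h(V_{j-1})|\le d$. On the other hand, $f_*(V_0)=0$ and $f_*(V_{n/2})=ns/2$.
\end{proof}

We next describe the corrugations. Given $\gamma\in(0,1)$, fix a smooth $1$-periodic function $k\ge0$ with
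\[
\int_0^1k=1,\qquad\int_0^1\sqrt k\le\gamma.
\]
Any smooth density supported on an interval of length $\gamma^2$, extended periodically, has these properties. Let $\zeta$ be periodic with $\zeta''=k-1$. For a linear form $\xi$ and $\chi\in C_c^\infty(\RR^n)$, the function $\delta^2\chi\,\zeta(\xi/\delta)$ has $C^1$ norm $O(\delta)$, and
\begin{equation}\label{eq:corr}
\partial_v^2\big[\delta^2\chi\,\zeta(\xi/\delta)\big]=\chi\,\big(k(\xi/\delta)-1\big)\,\xi(v)^2+O(\delta)|v|^2.
\end{equation}
The parameter $\delta$ is always chosen last, so the constants in $O(\delta)$ may depend on all other choices.

\begin{lm}[Thin layers do not support mixed derivatives]\label{lem:layer}
Let $P\subset\RR^n$ be a compact two-dimensional rectangle, and let $d_1,d_2$ be vectors parallel to it. Let $\xi_1,\xi_2$ be linear forms that are linearly independent on the plane parallel to $P$, and let $q:P\to[0,M]$ be measurable. Suppose that the functions $\omega_\delta$ are smooth and strongly convex near $P$, and that
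\[
\partial_{d_i}^2\omega_\delta\le q+Mk(\xi_i/\delta)+O(\delta)\quad\text{on }P,\qquad i=1,2.
\]
Then for all small $\delta$ and all $K$, every $(K,\omega_\delta)$-smooth $h$ on $P$ is $C^{1,1}$ and satisfies
\[
\int_P\big(|\partial_{d_1}\partial_{d_2}h|-Kq\big)_+\le4KM\gamma\operatorname{area}(P).
\]
\end{lm}

\begin{proof}
The function $h$ is semiconvex and semiconcave on $P$, hence $C^{1,1}$. As forms on the plane of $P$, we have $-K\nabla^2\omega_\delta\preceq\nabla^2h\preceq K\nabla^2\omega_\delta$ almost everywhere. So $\nabla^2h$ has operator norm at most $K$ for the inner product $\nabla^2\omega_\delta$. With $k_i=k(\xi_i/\delta)$, this gives
\[
|\partial_{d_1}\partial_{d_2}h|\le K\sqrt{\partial_{d_1}^2\omega_\delta\;\partial_{d_2}^2\omega_\delta}\le K\Big(q+M\big(\sqrt{k_1}+\sqrt{k_2}+\sqrt{k_1k_2}\big)+O(\sqrt\delta)\Big).
\]
The pair $(\xi_1,\xi_2)$ is a system of affine coordinates on $P$. By periodicity, the average of $\sqrt{k_1}+\sqrt{k_2}+\sqrt{k_1k_2}$ over $P$ converges, as $\delta\to0$, to a limit that is at most $2\gamma+\gamma^2\le3\gamma$.
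\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
(a) Put $R^2=n^{-2}+n^{-4}$ and $s_i=\sqrt{R^2-x_i^2}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\partial_v^2\omega&=\Big(\sum_is_i\Big)\Big(\sum_i\frac{R^2v_i^2}{s_i^3}\Big)-\Big(\sum_i\frac{x_iv_i}{s_i}\Big)^2\\
&\ge\Big(\sum_i\frac{R|v_i|}{s_i}\Big)^2-\Big(\sum_i\frac{|x_iv_i|}{s_i}\Big)^2\ge\|v\|_1^2.
\end{align*}
The last step is the triangle inequality for the planar vectors $\frac{|v_i|}{s_i}(|x_i|,s_i)$. The range of $\omega$ is $\frac12(n^2R^2-n^{-2})=\frac12$. Strong convexity along a main diagonal shows that no reference function on $X$ has a smaller range.

The sum $\sum_is_i$ equals $1/n$ at a vertex, and it is at most $3/n$ at the center of a two-dimensional face. So $\omega$ drops by at most $4/n^2$ from the vertices of a face to its center. By \eqref{eq:rs}, each diagonal average of $h$ is within $4K/n^2$ of the value of $h$ at the center. The twist is thus at most $8K/n^2$. Lemma~\ref{lem:cube} with $s=2/n$ and $\eps=1/4$ gives $K\ge n/8$.

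(b) Put $r=1/(8n)$ and $\gamma=r/5$. For each paired face $P$ of $[r,2r]^n$, choose a smooth $\chi_P$ with values in $[0,1]$ that equals $1$ on all but a fraction $\gamma$ of $P$. The relative interior of a paired face meets no other paired face. We may therefore take the supports to be compact, pairwise disjoint, contained in $(0,4r)^n$, and disjoint from the other paired faces. Let
\[
\phi(x)=\delta^2\sum_P\chi_P(x)\sum_{i\text{ free in }P}\Big(\frac1{x_i}-8\Big)\zeta(x_i/\delta).
\]
Its $C^1$ norm is $O(\delta)$.

On the support of $\chi_P$ we have $1/x_i\ge8$ and $\sum_ix_i\le1/2$. By \eqref{eq:corr}, the Hessian of $\omega=\ent+\phi$ is diagonal there up to $O(\delta)$. Its entries are $b_i=1/x_i$, except that the two free coordinates have
\[
b_i=\frac{1-\chi_P}{x_i}+8\chi_P+\chi_P\Big(\frac1{x_i}-8\Big)k(x_i/\delta)\ge8.
\]
Thus $\sum_i1/b_i\le3/4$, and $\sum_ib_iv_i^2\ge\frac43\|v\|_1^2$. So $\omega$ is $1$-strongly convex for small $\delta$.

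Apply Lemma~\ref{lem:layer} on $P$ to its two coordinate directions $d_1,d_2$. Take $M=1/r$, with $q=8$ where $\chi_P=1$ and $q=1/r$ elsewhere. We obtain
\[
\int_P|\partial_{d_1}\partial_{d_2}h|\le Kr^2(8+5\gamma/r)=9Kr^2.
\]
The twist equals $\frac12|\int_P\partial_{d_1}\partial_{d_2}h|$, so it is at most $\frac92Kr^2$. Lemma~\ref{lem:cube} with $s=r$ and $\eps=1/64$ gives $K\ge1/(9r)=8n/9$.
\end{proof}

The transfer principle requires control of pure second derivatives. We obtain it from the identity
\begin{equation}\label{eq:wave}
\partial_u^2=\partial_{u+\theta e}\,\partial_{u-\theta e}+\theta^2\partial_e^2.
\end{equation}
Lemma~\ref{lem:layer} bounds the first term, and for small $\theta$ the second is negligible after averaging in $z$. The weight $w$ below will be needed in Section~\ref{sec:rc}.

\begin{lm}[Main construction]\label{lem:main}
Let $w:H\to[1,\infty)$ be bounded and uniformly continuous, and let $\mathcal I$ be a finite family of segments in $H$. Let $\beta$ be a smooth probability density with compact support in $(-\tau,\tau)$, and let $\eta>0$. There is $\omega\in C^\infty(\RR^n)$, equal to a positive definite quadratic form outside a compact set, with the following properties.
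\begin{enumerate}
\item[(a)] $D_\omega(x',x)\ge\frac12w(y)^2\|x'-x\|^2$ for all $x=(y,z)$ and all $x'$.
\item[(b)] Let $I\in\mathcal I$ have direction $u$ with $|u|=1$, and let $h$ be $(K,\omega)$-smooth on $P=I\times[-\tau,\tau]$. Then $\bar h(y)=\int h(y,z)\beta(z)\,dz$ is $C^{1,1}$ on $I$, and
\[
\int_I\big(|\partial_u^2\bar h|-Kw^2\|u\|^2\big)_+\le\eta\Big(K+\sup_P|h|\Big).
\]
\end{enumerate}
\end{lm}

\begin{proof}
We may assume $\eta\le1$. It suffices to prove (b) with $C\eta$ in place of $\eta$, where $C$ depends only on the norm and the total length of the segments.

\emph{Construction.} Subdivide the segments into distinct pieces $I_1,\dots,I_m$ such that two pieces meet at most in a common endpoint, and $w^2$ varies by at most $\eta$ on each piece. Let $u_j$ be a Euclidean unit vector along $I_j$, and let $P_j=I_j\times[-\tau,\tau]$. Fix $C_0$ with $\|\cdot\|\le C_0|\cdot|$, and put
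\begin{gather*}
c_j=\max_{I_j}w^2+2\eta,\qquad\bar c=\sup w^2+2,\qquad A=2\bar c\,(1+\bar c/\eta)C_0^2,\\
a_j=A-(c_j+\eta)\|u_j\|^2\in(0,A).
\end{gather*}
Choose $B\ge A$ so large that the numbers $\theta_j=\sqrt{a_j/B}$ satisfy $A\theta_j^2\le\eta$ and $\theta_j^2\int|\beta''|\le\eta$. Define
\[
Q(v)=A|v|^2+B\langle e,v\rangle^2,\qquad\xi_j^\pm(v)=\frac{\sqrt{a_j}\langle u_j,v\rangle\pm\sqrt B\langle e,v\rangle}{\sqrt2},\qquad d_j^\pm=u_j\pm\theta_je.
\]
Then
\begin{equation}\label{eq:dual}
\xi_j^\mp(d_j^\pm)=0,\qquad\xi_j^\pm(d_j^\pm)^2=2a_j\le2A,\qquad Q(d_j^\pm)\le3A.
\end{equation}
Let $Q_j=Q-(\xi_j^+)^2-(\xi_j^-)^2$. For $v=tu_j+v'$ with $v'\perp u_j$, Young's inequality gives
\begin{equation}\label{eq:Qj}
Q_j(v)=(c_j+\eta)\|u_j\|^2t^2+A|v'|^2\ge c_j\big(|t|\,\|u_j\|+\|v'\|\big)^2\ge c_j\|v\|^2.
\end{equation}

Choose a compact segment $I_j'$ in the relative interior of $I_j$ that omits at most a fraction $\eta/A$ of its length. Choose $\chi_j\in C_c^\infty(\RR^n)$ with values in $[0,1]$ and equal to $1$ on $I_j'\times[-\tau,\tau]$. We take the supports pairwise disjoint, with that of $\chi_j$ contained in $\{w(y)^2<c_j-\eta\}$ and disjoint from every $P_i$ with $i\ne j$. Fix $\gamma\in(0,1)$ with $2\tau A\gamma\sup\beta\le\eta$, and set
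\[
\omega=\tfrac12Q+\delta^2\sum_j\chi_j\big[\zeta(\xi_j^+/\delta)+\zeta(\xi_j^-/\delta)\big].
\]
On the support of $\chi_j$, equation \eqref{eq:corr} gives
\begin{equation}\label{eq:hess}
\partial_v^2\omega=(1-\chi_j)Q(v)+\chi_jQ_j(v)+\chi_j\sum_\pm k(\xi_j^\pm/\delta)\,\xi_j^\pm(v)^2+O(\delta)|v|^2.
\end{equation}

\emph{Proof of (a).} Off the supports, $\partial_v^2\omega=Q(v)\ge\bar c\|v\|^2$. Together with \eqref{eq:Qj} and \eqref{eq:hess}, this shows that $\partial_v^2\omega\ge(w^2+\eta/2)\|v\|^2$ everywhere when $\delta$ is small. By uniform continuity of $w^2$, there is $r_0>0$, independent of $\delta$, such that (a) holds whenever $|x'-x|\le r_0$. If $v=x'-x$ has $|v|>r_0$, then for small $\delta$,
\[
D_\omega(x',x)\ge\tfrac A2|v|^2-O(\delta)|v|\ge\tfrac A4|v|^2\ge\tfrac{\bar c}2\|v\|^2.
\]

\emph{Proof of (b).} By \eqref{eq:dual} and \eqref{eq:hess}, Lemma~\ref{lem:layer} applies on $P_j$ to $d_j^\pm$ and $\xi_j^\pm$, with $M=3A$. Over $I_j\setminus I_j'$ we take $q=3A$. Over $I_j'$ we take
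\[
q=Q_j(d_j^\pm)=(c_j+\eta)\|u_j\|^2+A\theta_j^2\le w^2\|u_j\|^2+(4C_0^2+1)\eta.
\]
The choices of $I_j'$ and $\gamma$ then give
\[
\int_{P_j}\big(|\partial_{d_j^+}\partial_{d_j^-}h|-Kw^2\|u_j\|^2\big)_+\,\beta(z)\le(4C_0^2+16)K\eta\operatorname{length}(I_j).
\]
By \eqref{eq:wave} and two integrations by parts in $z$, almost everywhere on $I_j$ we have
\[
\partial_{u_j}^2\bar h=\int\big(\partial_{d_j^+}\partial_{d_j^-}h\big)\beta\,dz+\theta_j^2\int h\beta''\,dz.
\]
The last term is at most $\eta\sup_P|h|$ in absolute value. Since $h$ is $C^{1,1}$ on all of $P$, summing over the pieces of $I$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Enumerate the segments in $Y$ with rational endpoints, and let $Y_m$ be the convex hull of the first $m$. Fix $\beta$, and apply Lemma~\ref{lem:main} to these $m$ segments with $w\equiv1$ and $\eta^{-1}=m(K+\eps+\max_{Y_m}|f|)$. This gives a $1$-strongly convex function $\omega_m$.

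Suppose the theorem is false. Then for every $m$ there is a $(K,\omega_m)$-smooth $h_m$ within $\eps$ of $f$ on $Y_m\times[-\tau,\tau]$. Its average $\bar h_m$ is within $\eps$ of $f$ on $Y_m$. On each of the first $m$ segments $[y-v,y+v]$, integrate $\partial_u^2\bar h_m(y+su)$ against $(|v|-|s|)_+$. By part (b) of the lemma,
\[
|\bar h_m(y+v)+\bar h_m(y-v)-2\bar h_m(y)|\le K\|v\|^2+|v|/m.
\]
A subsequence of $\bar h_m$ converges at all rational points of $Y$ to a function $g$. It satisfies $|g-f|\le\eps$, and its second differences are bounded by $K\|v\|^2$.

Summing second differences gives
\[
\big|g(y+Nv)-g(y)-N\big(g(y+v)-g(y)\big)\big|\le\tfrac12KN^2\|v\|^2
\]
for rational $y,v$ and integers $N\ge1$ with $y,y+Nv\in Y$. Since $g$ is locally bounded, taking $N|v|$ comparable to a small fixed radius shows that $g$ is locally Lipschitz. Its continuous extension to $Y$ is $K$-smooth in the norm and within $\eps$ of $f$. This contradicts the hypothesis.
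\end{proof}

For the remaining proofs, fix a smooth convex function $\Theta$ with $\Theta(t)=0$ for $t\le-1$ and $\Theta(t)=t$ for $t\ge1$. It satisfies $0\le\Theta'\le1$ and $\Theta(t)\ge t$.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The upper bounds are \eqref{eq:trivial}. We prove the lower bound for $\sigma$. The proof for $\sigma_c$ is the same, with all objectives convex.

Fix $0<S<\sigma(H)$. Let $\mathcal U_S$ consist of those $\omega\in\mathcal W$ for which there are a $1$-Lipschitz $f$ and an $\eps>0$ such that no $(S/\eps,\omega)$-smooth function on $\operatorname{int}X$ is within $\eps$ of $f$. Every $\omega\in\mathcal U_S$ has $\sigma(\omega)\ge S$. It suffices to show that $\mathcal U_S$ is open and dense, and then to intersect over rational $S$.

\emph{Openness.} Fix $f$ and $\eps$, and put $K=S/\eps$. Suppose that $\omega_m\to\omega$ and that each $\omega_m$ admits an approximant $h_m$. The convex functions $K\omega_m+h_m$ are uniformly bounded, so a subsequence converges locally uniformly in $\operatorname{int}X$. The corresponding limit of $h_m$ is an approximant for $\omega$. Hence the complement of $\mathcal U_S$ is an intersection of closed sets.

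\emph{A local obstruction.} Since $S<\sigma(H)$, there are a $1$-Lipschitz $f$ on $H$ and numbers $K,\eps_0$ with $K\eps_0>S$ such that no function that is $K$-smooth in the norm is within $\eps_0$ of $f$. Put $\eps=S/K$ and $\tau=(\eps_0-\eps)/\|e\|$. Extend $f$ to a $1$-Lipschitz function on $\RR^n$. Then $|f(y,z)-f(y,0)|\le\eps_0-\eps$ for $|z|\le\tau$. By Theorem~\ref{thm:transfer}, there are a function $\omega_1$ and a Euclidean ball $U$ centered at $0$ such that no $(K,\omega_1)$-smooth function on $U$ is within $\eps$ of $f$.

Put $\omega_r(x)=r^2\omega_1(x/r)$. By scaling, no $(K/r,\omega_r)$-smooth function on $rU$ is within $r\eps$ of the $1$-Lipschitz function $rf(\cdot/r)$. Translate $X$ so that $0\in\operatorname{int}X$. Then every reference function that differs from $\omega_r$ by an affine function on a ball $rU\subset\operatorname{int}X$ belongs to $\mathcal U_S$.

\emph{Density.} Let $\omega\in\mathcal W$ and $\nu>0$. After subtracting an affine function, $\omega(0)=0$ and $\nabla\omega(0)=0$. There is $C$ such that $|\omega_r(x)|\le C(r^2+|x|^2)$ and $|\nabla\omega_r(x)|\le C(r+|x|)$ for all $r$ and $x$. Choose $R$ so small that $2CR\le\nu/4$, the ball $\{|x|\le R\}$ lies in $\operatorname{int}X$, and $|\nabla\omega|\le\nu$ on this ball. For $r\le R$, put
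\[
\psi_0=\omega+\nu|\cdot|,\qquad\psi_1=\omega_r+\nu R/2,\qquad\mu=\nu R/8.
\]
Define $\tilde\omega=\psi_1+\mu\,\Theta((\psi_0-\psi_1)/\mu)$ in the ball, and $\tilde\omega=\psi_0$ outside it.

On the sphere $|x|=R$ we have $\psi_0-\psi_1\ge2\mu$, so the two definitions agree nearby. For small $r$ we have $\psi_0-\psi_1\le-\mu$ on $rU$, so $\tilde\omega=\psi_1$ there. In particular $\tilde\omega$ is $C^1$. The map $(a,b)\mapsto b+\mu\Theta((a-b)/\mu)$ is convex, is nondecreasing in each argument, and commutes with adding a common constant. It therefore preserves $1$-strong convexity along lines, and so $\tilde\omega\in\mathcal U_S$.

Finally, in the ball $\nabla\tilde\omega$ is a convex combination of $\nabla\psi_0$ and $\nabla\psi_1$. Hence $|\nabla\tilde\omega-\nabla\omega|\le2\nu$ on $X$, and $\|\tilde\omega-\omega\|_{C^1}=O(\nu)$.
\end{proof}

\section{Extension to Relatively Continuous Objectives}\label{sec:rc}

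For Lipschitz objectives, \eqref{eq:trivial} limits the loss to a factor that depends on the norm. The guarantee of \citet{zh} also covers a larger class, for which we show that there is no such limit.

\begin{defn}[Relative continuity; \citealp{lu}]
An RWC function $f$ is \emph{$(L,\omega)$-continuous} if at each $x\in X$ it has a subgradient $g(x)$ with
\[
\|g(x)\|_*^2\,\|x'-x\|^2\le2L^2D_\omega(x',x)\qquad\text{for all }x'\in X.
\]
\end{defn}

This is the stochastic relative continuity condition of \citet{zh} for an exact oracle. Their general condition implies it by Jensen's inequality. We first observe that either half of \eqref{eq:rs} can be achieved by itself, for every $\omega$. Similar formulas appear in \citet{cb}.

\begin{lm}[One-sided smoothing]\label{lem:one}
Let $f$ be $(L,\omega)$-continuous, let $\eps>0$, and put $K=L^2/(2\eps)$. Define
\[
\underline f(x)=\sup_{y\in X}\{f(y)-KD_\omega(x,y)\}-\eps,\qquad\overline f(x)=\inf_{y\in X}\{f(y)+KD_\omega(x,y)\}+\eps.
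\]
Then $f-\eps\le\underline f\le f\le\overline f\le f+\eps$, and both $K\omega+\underline f$ and $K\omega-\overline f$ are closed convex functions.
\end{lm}

\begin{proof}
The last two functions are suprema of affine functions. For the inequalities, put $v=x-y$ and $\varphi(t)=D_\omega(y+tv,y)$. Then $D_\omega(y,y+tv)=t^2(\varphi(t)/t)'$, and relative continuity gives
\[
\langle g(y+tv),v\rangle^2\le2L^2\big(\varphi(t)/t\big)'.
\]
For almost every $t$, the inner product is the derivative of $f(y+tv)$. Integrating over $(0,1)$ and applying the Cauchy--Schwarz inequality, we get
\[
|f(x)-f(y)|\le L\sqrt{2D_\omega(x,y)}\le\eps+KD_\omega(x,y).
\]
This gives $\underline f\le f\le\overline f$. The choice $y=x$ gives the other two inequalities.
\end{proof}

\begin{thm}[The line and the plane]\label{thm:rc}
\leavevmode
\begin{enumerate}
\item[(a)] If $n=1$, then for every $\omega$ and every $\eps>0$, each $(L,\omega)$-continuous function is within $\eps$ of an $(L^2/(2\eps),\omega)$-smooth function.
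\item[(b)] On $X=[0,\infty)\times[-1,1]$ with the Euclidean norm, there are a $C^\infty$ reference function $\omega$ and a convex, continuously differentiable, $(1,\omega)$-continuous function $f$ such that
\[
\sup_X|f-h|=\infty
\]
for every $K$ and every $(K,\omega)$-smooth $h$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) In the notation of Lemma~\ref{lem:one}, let $\Phi$ be the closed convex envelope of $\overline f+K\omega$, and put $h=\Phi-K\omega$. Then $\underline f\le h\le\overline f$, and $K\omega+h$ is convex. These functions are continuous, because finite closed convex functions on an interval are continuous.

Consider an interior point. If $h<\overline f$ there, then $\Phi$ is locally affine, so $K\omega-h$ is locally convex. If $h=\overline f$ there, then $K\omega-h$ touches its convex minorant $K\omega-\overline f$. In both cases $K\omega-h$ has a local supporting line. A continuous function on an interval with a local supporting line at every interior point is convex.

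(b) We construct a continuous nondecreasing $w:[0,\infty)\to[1,\infty)$ and smooth convex functions $\omega_0,\omega_1,\dots$. We then set
\[
f(y,z)=f(y)=\int_0^yw,\qquad\omega=\sum_{j\ge0}\omega_j.
\]
Start with $w=1$ on $[0,1]$ and $\omega_0=\frac12|x|^2$. At stage $j\ge1$, suppose that $w$ is known on $[0,j]$, and put $\Omega_j=\omega_0+\dots+\omega_{j-1}$.

\emph{The objective.} Choose $W\ge\max\{w(j),8\}$ with $\nabla^2\Omega_j\preceq W^2\,\mathrm{Id}$ on $[j,j+1]\times[-1,1]$. Put $b=j+\frac14$ and $s=1/(jW)$. For $\vartheta\in(0,1)$, let $I_j=[b-s,b-s\vartheta^2]$. Define
\[
w(y)=\frac1{j(b-y)}\quad\text{on }I_j.
\]
Interpolate linearly on $[j,b-s]$, and keep $w$ constant on $[b-s\vartheta^2,j+1]$. On $I_j$ we have $w\ge W$ and $f''=jw^2$.

For a function $g$ on $I_j$, let $\Gamma_j(g)$ be the value at $b-s\vartheta$ of its chord over $I_j$, minus $g(b-s\vartheta)$. Then $|\Gamma_j(g)|\le2\sup|g|$. For $g\in C^{1,1}$, we also have $\Gamma_j(g)=\int_{I_j}T_jg''$ for a tent function $T_j$ with $0\le T_j\le1$. Direct computation gives
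\[
\Gamma_j(f)=\frac1j\cdot\frac{1-\vartheta}{1+\vartheta}\ln\frac1\vartheta.
\]
Fix $\vartheta$ so small that $\Gamma_j(f)\ge j$.

\emph{The reference function.} Apply Lemma~\ref{lem:main} to the single segment $I_j$, with $\tau=1$, with $\eta=1/(1+\max_{I_j}f)$, and with $w$ extended by constants outside $[0,j+1]$. Call the result $\tilde\omega_j$, and define
\[
\omega_j=\Theta\big(\tilde\omega_j+\Lambda_j(y-j+\tfrac12)\big).
\]
Take $\Lambda_j$ so large that, on $X$, the argument of $\Theta$ exceeds $1$ for $y\ge j$ and is below $-1$ for $y\le j-\frac34$. Then the sum defining $\omega$ is locally finite, and $\omega$ is smooth and $1$-strongly convex.

The function $\omega_j$ dominates the argument of $\Theta$, and equals it near every point with $y\ge j$. So for $x=(y,z)$ with $j\le y\le j+1$,
\[
D_\omega(x',x)\ge D_{\omega_j}(x',x)\ge D_{\tilde\omega_j}(x',x)\ge\tfrac12w(y)^2|x'-x|^2.
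\]
For $y\le1$, the same bound comes from $\omega_0$. Thus $f$ is $(1,\omega)$-continuous.

\emph{No approximant exists.} Suppose that $h$ is $(K,\omega)$-smooth and $|h-f|\le\eps<\infty$. On $I_j\times[-1,1]$, all $\omega_i$ with $i>j$ vanish, so $\omega$ equals $\Omega_j+\tilde\omega_j$ up to an affine function. Moreover, $\nabla^2\Omega_j\preceq w^2\,\mathrm{Id}\preceq\nabla^2\tilde\omega_j$ there. Hence $h$ is $(2K,\tilde\omega_j)$-smooth on this rectangle. Lemma~\ref{lem:main}(b) and the identity $w^2=f''/j$ give
\[
\Gamma_j(f)-2\eps\le\Gamma_j(\bar h)\le\frac{2K}j\Gamma_j(f)+2K+1+\eps.
\]
For $j>2K$ this implies $j\le4K+1+3\eps$, which fails for large $j$.
\end{proof}

\begin{remark}[Ilmanen's lemma]
In the example of part (b), Lemma~\ref{lem:one} gives functions $\underline f\le\overline f$ such that $\underline f$ and $-\overline f$ are both RWC. No relatively smooth function lies between them, whatever its constant. So Ilmanen's lemma does not extend to general reference functions in the plane.
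\end{remark}

\section{Conclusion}

Lipschitz objectives can be smoothed at the Euclidean cost relative to the entropy and the squared $\ell_p$ norms. For a generic reference function, the cost is essentially that of smoothing in the norm. Under relative continuity it can be infinite. The guarantees for SMD on nonsmooth objectives hold for all reference functions, so in general they cannot be recovered by uniform smoothing in the same geometry. We have not characterized the reference functions with a dimension-free smoothing constant. We also do not know whether every reference function can be replaced by such a function with a comparable range.

\end{document}
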